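# Minimax Rates Beyond Root-T for Archimedean Copulas with a Rough Generator and Known Margins

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the estimation of a $d$-dimensional Archimedean copula with unspecified generator from $T$ i.i.d. observations with known margins. The $d$-th derivative of the generator is assumed to be nonvanishing and locally Hölder with a known exponent $\beta<1$, and to be nowhere smoother on a given interval. We show that the copula can then be estimated faster than at the parametric rate, uniformly on the region where it exceeds a fixed level. A lower bound, which matches up to logarithmic factors, identifies the minimax exponent. This exponent has three regimes and increases with $d$. In the bivariate case the error is $o(1/T)$ when $\beta<0.132$. We also obtain the minimax exponent for smooth linear forms of the functional parameter, and find that it depends on the identifying restriction.

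**Keywords:** Archimedean Copula, Functional Parameter, Minimax Lower Bound, Irregular Model.

**JEL classification:** C13, C14.

## 1 Introduction

Dependence between several risks can often be summarized by a function of one variable. Gagliardini and Gouriéroux (2005), henceforth GG, develop an estimation theory for such models. Under regularity conditions, which include a density with at least two derivatives, they show that:

i) linear forms of the functional parameter are estimated with an error of order $T^{-1/2}$;

ii) this error attains a positive efficiency bound;

iii) the rates of convergence do not depend on the number $d$ of variables.

One of their main examples is the Archimedean copula. Its score has an unusual feature. In equation (a.1) of GG it contains the derivative $d\log a/dw$ of the functional parameter $a$, because $a$ determines both the density on each level curve of the copula and the position of these curves. When $a$ is not differentiable, this term does not exist. The density then has ridges along the level curves, and the ridges carry information on $a$.

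This paper determines how much can be gained from that information. We assume that the margins are known, and that the $d$-th derivative of the generator has Hölder exponent exactly $\beta\in(0,1)$, in the sense of Assumptions A.2 and A.3 below. We consider the copula on the region where it exceeds a fixed level. Its minimax error is then $T^{-r}$ up to logarithmic factors, where for $d=2$:

$$
r=\begin{cases}
\dfrac{7+2\beta}{6+12\beta}, & 1/4\le\beta<1,\\[2mm]
\dfrac{5}{4+8\beta}, & (\sqrt{41}-5)/8\le\beta\le 1/4,\\[2mm]
\dfrac{4+2\beta}{3+9\beta+4\beta^2}, & 0<\beta\le(\sqrt{41}-5)/8 .
\end{cases}
$$

The exponent always exceeds $1/2$. It equals $2/3$ for Brownian regularity, and it exceeds $1$ when $\beta<(\sqrt{65}-7)/8$. Thus, in an infinite-dimensional family of continuous densities, probabilities can be estimated with an error smaller than the weight of one observation. We obtain the exponent in every dimension, and it increases with $d$. The same exponent holds for smooth linear forms when the generator is normalized at an interior point. Under the normalization used by GG, the bivariate exponent exceeds $1/2$ if and only if $\beta<(\sqrt{41}-5)/8$. These results do not contradict GG, whose assumptions exclude rough densities.

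Nonparametric estimators of the generator are usually based on the Kendall distribution (Genest and Rivest, 1993; Genest et al., 2011). Dietrich (2026) shows that this distribution identifies the copula in every dimension, and Dietrich and Trutschnig (2026) use it for consistent estimation of Archimax copulas. The limit theory for the Kendall process and the empirical copula is at the rate $\sqrt T$ (Barbe et al., 1996; Segers, 2012). We are not aware of an earlier estimator of an unspecified generator that improves on this rate, or of a lower bound for rough generators.

It is classical that singularities speed up the estimation of a location parameter (Ibragimov and Has'minskii, 1981). The closest results to ours concern the scalar shift of an unknown rough signal. Castillo and Cator (2011) obtain fast rates and a lower bound for a center of symmetry. Hoffmann et al. (2013) and Koike (2017) consider the lag between two Brownian-type paths. We borrow from this literature the idea of aligning two noisy copies of a rough signal. Here, however, the displacement is an unknown function, and it cannot vary separately from the signal, since the signal is the $d$-th derivative of the generator. This link is the reason why the distribution function itself is estimated at a fast rate. It also produces the three regimes, and it is the main difficulty in the lower bound.

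Section 2 describes the model and Section 3 states the rates. The estimator is constructed in Section 4 and the lower bound is derived in Section 5. Section 6 treats the identifying restriction, and shows that neither roughness nor knowledge of the margins can be dropped. Section 7 concludes. The longer proofs are in the Appendices.

## 2 Archimedean copulas with a rough generator

### 2.1 The family

Let $d\ge2$. We call generator a function

$$
\phi(s)=\int_s^\infty\frac{(x-s)^{d-1}}{(d-1)!}\,g(x)\,dx,\qquad s\ge0,
$$

where $g$ is continuous and positive and $\phi(0)=1$. Thus $g=(-1)^d\phi^{(d)}$. The density $g(x_1+\dots+x_d)$ on $\mathbb R_+^d$ has survivor function $\phi(x_1+\dots+x_d)$. Applying $\phi$ to each coordinate gives a vector with c.d.f.

$$
C_\phi(u)=\phi\left[\phi^{-1}(u_1)+\dots+\phi^{-1}(u_d)\right]
$$

(see McNeil and Nešlehová, 2009).

**Assumption A.1:** *We observe i.i.d. vectors $U_t$, $t=1,\dots,T$, with c.d.f. $C_\phi$.*

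The copula is unchanged when the argument of $\phi$ is rescaled. We fix a level $u_0\in(0,1)$ and impose $\phi(1)=u_0$. We also fix $\beta\in(0,1)$, $M\ge1$ and $\gamma\ge0$. For an interval $I$, let $\operatorname{osc}_I g=\sup_Ig-\inf_Ig$ and $M_I=M\log^\gamma(9/|I|)$.

**Assumption A.2:** *We have $1/M\le g\le M$ on $[0,3]$, and $\operatorname{osc}_Ig\le M_I|I|^\beta$ for every interval $I\subset[0,3]$.*

**Assumption A.3:** *We have $\operatorname{osc}_Ig\ge|I|^\beta/M_I$ for every interval $I\subset W=[3/4,5/4]$.*

Let $\Phi$ be the set of generators with $\phi(1)=u_0$ that satisfy A.2 and A.3. Assumption A.3 is a self-similarity condition, of the kind used for confidence bands by Giné and Nickl (2010).

The functional parameter of GG is $a(w)=-\phi''[\phi^{-1}(w)]/\phi'[\phi^{-1}(w)]$. Let $b$ be a $C^2$ function with compact support in $(u_0,1)$. The associated linear form is:

$$
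G(\phi)=\int b(w)a(w)\,dw=\int b[\phi(s)]\,\phi''(s)\,ds .
$$

### 2.2 Examples

Take $g(s)$ proportional to $\exp[-s+Z(s)]$, and rescale so that $\phi(1)=u_0$.

*i) Weierstrass generator.* Let $Z(s)=\sum_{j\ge1}N^{-j\beta}\cos(N^js)$ with $N$ large. The argument of Appendix 3.1 shows that $\phi\in\Phi$ with $\gamma=0$, for any $u_0$ and a suitable $M$.

*ii) Brownian generator.* Let $Z$ be a Brownian path. By Lévy's modulus of continuity and the modulus of nondifferentiability of Csörgő and Révész (1979), almost every path gives $\phi\in\Phi$ with $\beta=\gamma=1/2$ and a suitable $M$.

Frailty generators are analytic on $(0,\infty)$ and do not belong to $\Phi$.

### 2.3 Notation and elementary bounds

We write $\|\cdot\|$ for the supremum norm on $[0,1]$. Constants $C$ depend only on $d,\beta,\gamma,M,u_0$ and on the functional being estimated. We write $x\lesssim y$, or $x=\tilde O(y)$, if $|x|\le C(\log T)^Cy$ for large $T$. We write $x\ll y$ if $y/x$ exceeds a positive power of $T$. An event has *overwhelming probability* if its complement has probability $O(T^{-p})$ for every $p$, uniformly on $\Phi$.

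The integral representation of $\phi$ and A.2 give $-\phi'\ge1/C$ and $|\phi^{(i)}|\le C$ on $[0,2]$, for $i\le d$. For $\chi,\psi\in\Phi$, the function $k=\chi^{-1}\circ\psi-\mathrm{id}$ therefore satisfies:

$$
k(0)=k(1)=0,\qquad \|k\|\asymp\|\chi-\psi\|,\qquad \|k'\|\le C\left(\|\chi'-\psi'\|+\|\chi-\psi\|\right). \tag{1}
$$

Moreover $C_\chi(u)\vee u_0=\chi[1\wedge\sum_i\chi^{-1}(u_i\vee u_0)]$, and integration by parts gives:

$$
G(\chi)-G(\psi)=\int(b\circ\chi-b\circ\psi)\chi''+\int(b\circ\psi)''(\chi-\psi). \tag{2}
$$

We deduce:

$$
\sup_u|C_\chi(u)\vee u_0-C_\psi(u)\vee u_0|+|G(\chi)-G(\psi)|\le C\|\chi-\psi\|. \tag{3}
$$

## 3 The minimax rate

### 3.1 The exponent

Let $\beta_d\in(0,1/4)$ be the positive root of $4\beta^2+(4d-3)\beta=d-1$, and define:

$$
r=\begin{cases}
\dfrac{3d+1+2\beta}{2(d+1)(2\beta+1)}, & 1/4\le\beta<1,\\[2mm]
\dfrac{2d+1}{d(4\beta+1)+2}, & \beta_d\le\beta\le1/4,\\[2mm]
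\dfrac{2(d+\beta)}{(4\beta+1)(d+\beta)+1}, & 0<\beta\le\beta_d .
\end{cases} \tag{4}
$$

The proofs use the following scales:

$$
h_T=T^{-\frac1{2\beta+1}},\qquad \varepsilon_T=T^{-r},\qquad \lambda(\delta)=\max\left\{(T\delta^2)^{\frac1d},\ \delta^{\frac1{d+\beta}}\right\},\qquad \ell_T=\lambda(\varepsilon_T).
$$

**Lemma 1:** *We have $h_T^{2+\beta}\ll\varepsilon_T\ll h_T\ll\ell_T\ll1$ and $T^{-2}\le\varepsilon_T\ll T^{-1/2}$. Moreover:*

*i) if $\beta\ge1/4$, then $\varepsilon_T^2\ell_T=h_T^3$ and $h_T^{1-\beta}\ll\ell_T$;*

*ii) if $\beta<1/4$, then $T^2\varepsilon_T^{4\beta+1}\ell_T=1$.*

**Proof.** See Appendix 1. ∎

These equations have an informal interpretation. Bending the generator by $\varepsilon$ over a length $\ell$ changes $g$ by $\varepsilon\ell^{-d}$. The change is hardest to see at the origin, where it affects a set of probability $\ell^d$. It is invisible there, and compatible with A.2, when $\ell\ge\lambda(\varepsilon)$. But the bend also displaces the ridges of the density by $\varepsilon$ in a strip of width $\ell$. Equations i) and ii) say that this displacement is at the limit of detection.

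### 3.2 Upper and lower bounds

**Proposition 2:** *Under Assumptions A.1–A.3 there is an estimator $\hat\phi_T\in\Phi$, which depends on the constants defining $\Phi$, such that with overwhelming probability:*

$$
\|\hat\phi_T-\phi\|+\sup_{u\in[0,1]^d}\left|C_{\hat\phi_T}(u)\vee u_0-C_\phi(u)\vee u_0\right|+|G(\hat\phi_T)-G(\phi)|\lesssim T^{-r},
$$

*and $\|\hat\phi_T'-\phi'\|\lesssim\varepsilon_T/\ell_T$.*

Let $\pi_T=1$ if $\beta\ne1/4$, and $\pi_T=1/\log T$ if $\beta=1/4$.

**Proposition 3:** *Assume A.1, and let $M$ exceed a constant $M_0(d,\beta,u_0)$. Let $\vartheta(\phi)$ be either $C_\phi(u)$ for a fixed $u\in(0,1)^d$, or $G(\phi)$ with $b\ge0$, $b\not\equiv0$. There is $c>0$ such that, for large $T$ and every estimator $\hat\vartheta_T$:*

$$
\sup_{\phi\in\Phi}P_\phi\left[|\hat\vartheta_T-\vartheta(\phi)|\ge c\,\pi_TT^{-r}\right]\ge\frac14 .
$$

Every copula satisfies $C_\phi(u)>u_0$ when $u$ is close enough to $(1,\dots,1)$. Together with (3), this shows that the exponent $r$ is optimal for each of the three losses in Proposition 2.

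For $\delta<T^{-1/2}$, $\lambda(\delta)$ increases strictly with $d$. By Lemma 1, so does $r$. Its limit as $d\to\infty$ is $3/(4\beta+2)$ for $\beta\ge1/4$, and $2/(4\beta+1)$ for $\beta<1/4$. At $\beta=1/2$ the limit is $3/4$, which is the exponent found by Koike (2017) for a scalar lag under a fixed noise level.

## 4 The estimator

We construct nested confidence sets $\Phi_0\supset\Phi_1\supset\cdots$ and halve their diameter in $\|\cdot\|$ at each step. The construction serves to attain the rate, and we make no claim about its computational cost.

All these sets are open in $\Phi$ for the $C^d[0,2]$ seminorm. To choose an element measurably, we take the first term of a fixed dense sequence that belongs to the set. If a set is empty, the procedure stops and returns the first term of the sequence.

### 4.1 The preliminary set

Let $\delta_0=T^{-1/2}\log^2T$.

**Lemma 4:** *From two thirds of the sample one can construct a set $\Phi_0\subset\Phi$, of diameter at most $\delta_0$, that contains $\phi$ with overwhelming probability. For $\chi,\psi\in\Phi_0$ and $T^{-2}\le\delta\le\delta_0$:*

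$$
\|\chi-\psi\|\le\delta\ \Longrightarrow\ \|\chi'-\psi'\|\lesssim\delta/\lambda(\delta).
$$

**Proof.** See Appendix 2.1. ∎

### 4.2 Identification from the level surfaces

Let $Q=[0,1/(20d)]^{d-2}$, and let $z_+$ denote the sum of the coordinates of $z\in Q$. For a function $f$ on $[0,1]$, define $\bar f(y)=|Q|^{-1}\int_Qf(y-z_+)dz$. When $d=2$, the variable $z$ is absent, $|Q|=1$ and $\bar f=f$.

Call $(x,s)\in[0,1]\times W$ *admissible* if $1/10\le s-x\le9/10$. For an interval $J$ such that $\{x,x'\}\times J$ is admissible, set:

$$
B(f;x,x',J)=\int_J\left[f(x)+\bar f(s-x)-f(x')-\bar f(s-x')\right]ds .
$$

When each coordinate is perturbed by $f$, this quantity compares the displacements of the level surfaces at $x$ and at $x'$.

**Lemma 5:** *For any continuous $f$ with $f(0)=f(1)=0$, we have $\|f\|\le C\sup_{x,x',J}|B(f;x,x',J)|$.*

**Proof.** See Appendix 2.2. ∎

### 4.3 The halving step

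Let $L=(\log T)^A$, where $A$ is a large constant. In this subsection and in Appendix 2.3, the constants in $\lesssim$ do not depend on $A$, although the threshold for "large $T$" may.

Step $j=0,1,\dots$ is performed as long as $\delta=2^{-j}\delta_0\ge L^5\varepsilon_T$, so there are at most $3\log T$ steps. The last third of the sample is divided into blocks of size $n\asymp T/\log^3T$. Each step uses $4\lceil\log^2T\rceil$ new blocks.

Choose $\psi\in\Phi_j$, and write $k_\chi=\chi^{-1}\circ\psi-\mathrm{id}$. Choose $\ell\in[\lambda(\delta)/(2L),\lambda(\delta)/L]$ with $1/\ell$ an integer, and call *cells* the intervals $[i\ell,(i+1)\ell]$. The bandwidth is:

$$
h=L\delta\ \text{ if }\beta<1/4,\qquad h=\max\{L\delta,h_T\}\ \text{ if }\beta\ge1/4 .
$$

Let $K$ be a $C^\infty$ probability density supported in $[-1,1]$, and let $K_h=K(\cdot/h)/h$. Put $X_{it}=\psi^{-1}(U_{it})$ and $R_t=\sum_iX_{it}$. From one block we compute:

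$$
\hat P_I(s)=\frac1{n|I||Q|}\sum_t\mathbb 1\{X_t\in I\times[0,1]\times Q\}\,K_h(s-R_t),\qquad \hat D(s)=\frac d{ds}\hat P_{[2/5,3/5]}(s).
$$

In the two statistics below, the two factors come from different blocks. Each statistic is replaced by the median of $\lceil\log^2T\rceil$ independent copies, following the device of Nemirovsky and Yudin (1983).

*i) Local roughness.* For each cell $E\subset W$, compute:

$$
\hat e_E=\frac{h^{2-2\beta}}{\ell}\int_E\hat D^{(1)}(s)\hat D^{(2)}(s)\,ds .
$$

Set $\omega=h^{2-2\beta}/\hat e_E$ on $E$, or $\omega=0$ on $E$ if $\hat e_E\le0$.

*ii) Displacement.* A *grid triple* consists of two cells $I,I'\subset[0,1]$ and a union $J$ of consecutive cells, with $(I\cup I')\times J$ admissible. For each grid triple compute, from new blocks:

$$
\hat B(I,I',J)=\int_J\omega(s)\left[\hat P_I(s)-\hat P_{I'}(s)\right]\hat D(s)\,ds .
$$

Denoting by $x_I$ the left endpoint of $I$, we define:

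$$
\Phi_{j+1}=\left\{\chi\in\Phi_j:\ |\hat B(I,I',J)-B(k_\chi;x_I,x_{I'},J)|<\delta/\sqrt L\ \text{ for all grid triples}\right\}.
$$

**Lemma 6:** *Let $A$ be large enough. Suppose that $\Phi_j$ contains $\phi$ and has diameter at most $\delta$. Then $\Phi_{j+1}$ has diameter at most $\delta/2$, and it contains $\phi$ with overwhelming probability, conditionally on the earlier blocks.*

**Proof.** See Appendix 2.3. ∎

### 4.4 Proof of Proposition 2

Let $\hat\phi_T$ be an element of the last set. By Lemmas 4 and 6, with overwhelming probability this set contains $\phi$ and has diameter at most $L^5\varepsilon_T$. The first bound follows from (3), and the second from Lemma 4. ∎

## 5 The lower bound

We compare two mixtures over random signs, as in Birgé and Massart (1995) and Robins et al. (2009). The threshold $1/4$ has the same origin as for quadratic functionals (Bickel and Ritov, 1988). In those constructions each sign acts on its own part of the sample space. Here a sign also changes $\phi^{-1}$, and so it moves the ridges created by other signs. We deal with this interaction one scale at a time.

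In this section and in Appendix 3, $h=h_T$ and $\ell=\ell_T$. We set $\theta_T=c\pi_T\varepsilon_T$ for a small $c\in(0,1)$, and the constants $C$ do not depend on $c$.

### 5.1 The least favourable generators

Let $\mu=-\log u_0$, and let $w\not\equiv0$ be a $C^\infty$ function supported in $[1/4,3/4]$. Take a large integer $N$, and then a small $\kappa>0$. For $j\ge1$ put $t_j=N^{-j}$ and:

$$
\Psi_j(s)=\kappa t_j^{d+\beta}\sum_{m=0}^{N^j-1}\xi_{jm}\,w\left(\frac{s-1/2}{t_j}-m\right),\qquad \rho_j=(-1)^d\Psi_j^{(d)} .
$$

The signs $\xi_{jm}$ equal $1$ when $t_j>h$. When $t_j\le h$ they are independent and uniform on $\{-1,1\}$. The functions $\Psi_j$ vanish outside $[1/2,3/2]$, and $\sup|\Psi_j^{(i)}|\le C\kappa t_j^{d+\beta-i}$ for $i\le d+1$.

For $\theta\in\{0,\theta_T\}$ define:

$$
\chi_\theta(s)=e^{-\mu(s+\theta)}+\sum_{t_j>\ell}\Psi_j(s+\theta)+\sum_{t_j\le\ell}\Psi_j(s+d\theta)+(1-e^{-\mu\theta})(1-s/\ell)_+^{d+2}. \tag{5}
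$$

The last term restores $\chi_\theta(0)=1$. Shifting the coarse terms by $\theta$ lowers each $\chi_\theta^{-1}(u_i)$ by about $\theta$. Shifting the fine terms by $d\theta$ then keeps the ridges almost in place, except where some $u_i$ is close to $1$.

Let $\nu_\theta=\chi_\theta^{-1}(u_0)$ and $\phi_\theta(s)=\chi_\theta(\nu_\theta s)$.

**Lemma 7:** *For suitable $N,\kappa,M_0$ and large $T$, we have $\phi_\theta\in\Phi$ for both values of $\theta$ and all signs.*

**Proof.** See Appendix 3.1. ∎

We compare $\chi^\sharp(x)=\chi_\theta(x-\theta)$, $x\ge\theta$, with the nonrandom generator $\bar\phi(x)=e^{-\mu x}+\sum_{t_j>h}\Psi_j(x)$. Let $\sigma=\theta_T\ell+h^{2+\beta}$, which is $o(\theta_T)$ by Lemma 1. The difference $\chi^\sharp-\bar\phi$ is the sum of:

$$
\sum_{t_j\le\ell}\left[\Psi_j(x+(d-1)\theta)-\Psi_j(x)\right]+\sum_{t_j\le h}\Psi_j(x)
$$

and of the last term of (5), evaluated at $x-\theta$. It vanishes for $x\ge3/2$, and:

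$$
|\chi^\sharp-\bar\phi|(x)\le C\left(\theta_T\mathbb 1_{x\le2\ell}+\sigma\right),\qquad |(\chi^\sharp-\bar\phi)'|\le C\left(\theta_T/\ell+h^{1+\beta}\right). \tag{6}
$$

Let $S_\theta(u)=\sum_i(\chi^\sharp)^{-1}(u_i)$ and $\bar S(u)=\sum_i\bar\phi^{-1}(u_i)$. Since $-\bar\phi'\ge1/C$ on $[0,2]$, we get:

$$
|S_\theta-\bar S|\le C\left(\theta_T\mathbb 1_{\mathcal N}+\sigma\right),\qquad \mathcal N=\{u:\max_iu_i\ge1-C\ell\}. \tag{7}
$$

Let $\mathbb P_\theta$ be the law of the sample under $\phi_\theta$, averaged over the signs.

**Lemma 8:** *The total variation distance between $\mathbb P_0$ and $\mathbb P_{\theta_T}$ is at most $C\sqrt c+o(1)$.*

**Proof.** See Appendices 3.2 and 3.3. ∎

### 5.2 Proof of Proposition 3

Fix $u\in(0,1)^d$. For large $T$ we have $u\notin\mathcal N$. Then (6) and (7) give, uniformly in the signs:

$$
C_{\phi_\theta}(u)=\chi^\sharp[S_\theta(u)-(d-1)\theta]=\bar\phi[\bar S(u)-(d-1)\theta]+O(\sigma).
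$$

The integral defining $G$ is invariant under translation of the argument, and it is multiplied by $\nu$ when the argument is multiplied by $\nu$. Hence (2) and (6) give:

$$
G(\chi_\theta)=G(\bar\phi)+O(\sigma),\qquad G(\phi_\theta)=\nu_\theta G(\chi_\theta)=\left[\bar\phi^{-1}(u_0)-\theta\right]G(\bar\phi)+O(\sigma). \tag{8}
$$

Both $|\bar\phi'(\bar S(u))|$ and $G(\bar\phi)$ are bounded away from zero. The values of $\vartheta$ under the two hypotheses therefore lie in two intervals separated by at least $\theta_T/C$.

Choose $c$ so that the distance in Lemma 8 is at most $1/2$ for large $T$. Every test then has an error probability of at least $1/4$ under one of the two mixtures. Applying this to the test that selects the interval nearest to $\hat\vartheta_T$ proves the result. ∎

## 6 Identifying restrictions. Role of the assumptions

### 6.1 The unit mass restriction

GG normalize the functional parameter by $\int_0^1a=1$. Since $\int_0^1a=|\phi'(0)|$, the linear form becomes $G^*(\phi)=G(\phi)/|\phi'(0)|$. Define $q$ by $T^{-q}=\varepsilon_T/\ell_T$, that is:

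$$
q=r-\min\left\{\frac{2r-1}d,\ \frac r{d+\beta}\right\}.
$$

**Proposition 9:** *Under Assumptions A.1–A.3, $|G^*(\hat\phi_T)-G^*(\phi)|\lesssim T^{-q}$ with overwhelming probability. If $M\ge M_0$, $b\ge0$ and $b\not\equiv0$, the lower bound of Proposition 3 holds for $G^*$ with $q$ in place of $r$.*

**Proof.** The upper bound follows from Proposition 2. For the lower bound, $G^*$ is invariant under rescaling, so that $G^*(\phi_\theta)=G(\chi_\theta)/|\chi_\theta'(0)|$. From (5):

$$
|\chi_\theta'(0)|=\mu e^{-\mu\theta}+(d+2)(1-e^{-\mu\theta})/\ell_T .
$$

By (8), the two hypotheses are separated by $\theta_T/(C\ell_T)$. We conclude as in Section 5.2. ∎

For $d\ge3$ we always have $q>1/2$. For $d=2$:

$$
q=\max\left\{\frac12,\ \frac{2+2\beta}{3+9\beta+4\beta^2}\right\},
$$

which exceeds $1/2$ if and only if $\beta<(\sqrt{41}-5)/8$.

### 6.2 Smooth generators and unknown margins

**Proposition 10:** *Let $M$ be large enough and fix $u\in(0,1)^d$. The lower bound of Proposition 3 holds for $C_\phi(u)$, with $T^{-1/2}$ in place of $\pi_TT^{-r}$, in each of the following cases:*

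*i) Assumption A.3 is removed;*

*ii) $\phi\in\Phi$, but the observations have unknown continuous margins, over which the supremum is also taken.*

**Proof.** In case i) take $\chi(s)=e^{-\mu s}$. In case ii) take $\chi=\chi_0$ with all signs equal to $1$. Let $x_i=\chi^{-1}(u_i)$. Let $v$ be $C^\infty$, with compact support in $(\max_ix_i,\infty)$ and $v(\sum_ix_i)=1$.

After rescaling, the generators $\chi$ and $\chi+cT^{-1/2}v$ belong to the class for large $T$. Their copulas differ by $cT^{-1/2}$ at $u$. In case i) the ratio of the two copula densities is $1+O(cT^{-1/2})$. In case ii) let the observation be $-X$, where $X$ has density $g(x_1+\dots+x_d)$. This vector has the required copula, and the ratio of the two densities is again $1+O(cT^{-1/2})$. In both cases the Hellinger distance between the samples is $O(c)$, and the testing argument of Section 5.2 applies. ∎

## 7 Concluding remarks

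With known margins and a rough generator, the parametric rate is not the limit of accuracy in the Archimedean model. The limit is given by (4), up to logarithmic factors, and the least favourable perturbation bends the generator at the origin. By Proposition 10, knowledge of the margins improves the error by a power of $T$.

Our results concern independent observations and the region where the copula exceeds a fixed level. We have not determined the exact logarithmic factors, and the estimator does not adapt to $\beta$. The case of Markov observations also remains open.

## Appendix 1. Proof of Lemma 1

The left side of each equation in the lemma is the maximum of two increasing powers of $\varepsilon$, one for each term of $\lambda$. The exponent of the root is therefore the larger of the two exponents obtained from these terms separately.

*Case $\beta\ge1/4$.* The two exponents are the first expression in (4) and $3(d+\beta)/[(2\beta+1)(2d+2\beta+1)]$. Their difference has the sign of $d(4\beta-1)+4\beta^2-2\beta+1$, which is positive. Hence the equation holds with $\ell_T^d=T\varepsilon_T^2$, and $\ell_T=h_T^{2(1-\beta)/(d+1)}$. The inequalities follow from this formula and from $\varepsilon_T^2=h_T^3/\ell_T=\ell_T^d/T$.

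*Case $\beta<1/4$.* The two exponents are the second and third expressions in (4). Their difference has the sign of $4\beta^2+(4d-3)\beta-(d-1)$, which proves the equation. At $\varepsilon=h_T$ its left side equals $\lambda(h_T)/h_T\gg1$. Thus $\varepsilon_T\ll h_T\ll T^{-1/2}$, and so $\ell_T\ll1$. The equation then gives $\ell_T=h_T(h_T/\varepsilon_T)^{4\beta+1}\gg h_T$ and $\varepsilon_T\ge T^{-2/(4\beta+1)}\gg h_T^{2+\beta}$. ∎

## Appendix 2. Properties of the estimator

### A.2.1 Proof of Lemma 4

*i) The diameter.* Let $\hat C$ be the empirical c.d.f. of $(U_{1t},U_{2t})$ in the first third of the sample. Define:

$$
\Phi'=\Big\{\chi\in\Phi:\ \sup_{u,v\in[u_0,1]}\left|\chi[\chi^{-1}(u)+\chi^{-1}(v)]-\hat C(u,v)\right|<T^{-1/2}\log T\Big\}.
$$

By Hoeffding's inequality on a grid of mesh $1/T$, and by monotonicity, $\phi\in\Phi'$ with overwhelming probability.

Let $\chi,\psi\in\Phi'$ and $k=\chi^{-1}\circ\psi-\mathrm{id}$. For $x+y\le1$, their bivariate copulas at $(\psi(x),\psi(y))$ equal $\chi[x+y+k(x)+k(y)]$ and $\chi[x+y+k(x+y)]$, respectively. Thus:

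$$
|k(x)+k(y)-k(x+y)|\le\zeta:=CT^{-1/2}\log T .
$$

We use the doubling argument of Hyers (1941). For $x\le1/2$ we have $|k(x)|\le(\|k\|+\zeta)/2$. For $x\ge1/2$ we have $|k(x)|\le|k(1-x)|+\zeta$, since $k(1)=0$. Hence $\|k\|\le3\zeta$, and by (1) the diameter of $\Phi'$ is at most $\delta_0$ for large $T$.

*ii) The derivative of order $d-1$.* The variable $R=\sum_i\phi^{-1}(U_i)$ has density $s^{d-1}g(s)/(d-1)!$. Therefore:

$$
\Gamma_\phi(s):=\int_s^1g=(d-1)!\,E\left[R^{1-d}\mathbb 1_{s<R\le1}\right].
$$

Choose $\psi\in\Phi'$ and set $\tilde R=\sum_i\psi^{-1}(U_i)$. Let $\hat\Gamma(s)$ be the average of $(d-1)!\tilde R^{1-d}\mathbb 1_{s<\tilde R\le1}$ over the second third of the sample. We consider $s\in[s_0,1]$, where $s_0=T^{-1/d}\log^2T$, and suppose that $\phi\in\Phi'$.

If $R\wedge\tilde R\le1$, then all $U_i\ge u_0$, and $|R-\tilde R|\le3d\zeta\le s_0/2$. The bias of $\hat\Gamma(s)$ has two parts. Changing the power contributes at most $C\zeta\int_{s/2}^2x^{-d}x^{d-1}dx\le C\zeta\log T$. Changing the indicator contributes at most $C\zeta$.

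Each summand is at most $Cs^{1-d}$, and has variance at most $Cs^{2-d}\log T$. By Bernstein's inequality, with overwhelming probability:

$$
|\hat\Gamma(s)-\Gamma_\phi(s)|<T^{-1/2}s^{1-d/2}\log^3T
$$

at all points of a grid of mesh $1/T$ in $[s_0,1]$ starting at $s_0$. Let $\Phi_0$ be the set of $\chi\in\Phi'$ for which $\Gamma_\chi$ satisfies these inequalities.

Let $f$ be the difference of two elements of $\Phi_0$. The functions $\Gamma_\chi$ are $M$-Lipschitz, and $s_0\lesssim T^{-1/2}s_0^{1-d/2}$. Hence:

$$
|f^{(d-1)}(s)-f^{(d-1)}(1)|\lesssim T^{-1/2}s^{1-d/2},\qquad 0<s\le1. \tag{a.1}
$$

*iii) Interpolation.* Take an interval of length $t$ in $[0,1]$. Integrate $f^{(d-1)}-f^{(d-1)}(1)$ a total of $d-1$ times from its right endpoint. This writes $f$ as a polynomial of degree at most $d-1$ plus a remainder.

By (a.1) and the inequality $s^{1-d/2}\le(s-x)^{1-d/2}$ for $0\le x<s$, the remainder is $\tilde O(T^{-1/2}t^{d/2})$ and its derivative is $\tilde O(T^{-1/2}t^{d/2-1})$. Markov's inequality for polynomials gives:

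$$
\|f'\|\lesssim\left(\delta+T^{-1/2}t^{d/2}\right)/t .
$$

The Taylor polynomial of degree $d$ and A.2 give, in the same way, $\|f'\|\lesssim(\delta+t^{d+\beta})/t$ for $t\ge T^{-2}$. Take $t=1\wedge(T\delta^2)^{1/d}$ in the first bound and $t=\delta^{1/(d+\beta)}$ in the second. Since $T\delta^2\lesssim1$, the result follows. ∎

### A.2.2 Proof of Lemma 5

If $|x-x'|\le1/2$, there is an interval $J$ of length $1/7$ such that $\{x,x'\}\times J$ is admissible. We have $|\int_J[\bar f(s-x)-\bar f(s-x')]ds|\le2\|f\||x-x'|$. Thus:

$$
|f(x)-f(x')|\le14\|f\|\,|x-x'|+7\sup|B(f;\cdot)| .
$$

Suppose the lemma is false. Then there are functions $f_n$, vanishing at $0$ and $1$, with $\|f_n\|=1$ and $\sup|B(f_n;\cdot)|\to0$. By the last inequality and the Arzelà–Ascoli theorem, a subsequence converges uniformly to a continuous $f$ with $\|f\|=1$ and $B(f;\cdot)=0$.

Letting $J$ shrink to a point shows that $f(x)+\bar f(s-x)$ does not depend on $x$ in the interior of the admissible set. Any $x_0\in(0,1)$ is the first coordinate of an interior point $(x_0,s_0)$. Near this point, and for small $t$:

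$$
f(x+t)-f(x)=\bar f(s-x)-\bar f(s-x-t).
$$

Varying $x$ with $s-x$ fixed shows that the left side is locally independent of $x$. Hence $f$ is locally affine on $(0,1)$, and therefore affine. Since $f(0)=f(1)=0$, we get $f=0$, a contradiction. ∎

### A.2.3 Proof of Lemma 6

Let $\eta=\delta/\lambda(\delta)$. By (1) and Lemma 4, every $\chi\in\Phi_j$ satisfies $\|k_\chi\|\le C\delta$ and $\|k_\chi'\|\lesssim\eta\lesssim T^{-1/2}$. Write $k=k_\phi$.

*i) Relations between the scales.* Put $V=(T\ell h^{2\beta})^{-1}+(T^2\ell h^{4\beta+1})^{-1}$. For large $T$ we have:

$$
\delta\le h/L,\quad \ell\eta\le\delta/L,\quad Lh\le\ell\lesssim1/L,\quad \eta\lesssim\delta h^{\beta-1}/L,\quad h^2V\le\delta^2/L^2. \tag{a.2}
$$

The first two relations hold by definition. The third follows from $\delta\ll\delta^{1/(d+\beta)}$, $h_T\ll\ell_T\le\lambda(\delta)$ and $\lambda(\delta_0)\lesssim1$.

For the fourth, Lemma 1 gives $h\ge T^{-2/(4\beta+1)}$, so that $h^\beta\gg T^{-1/2}$. This settles the case $h=L\delta$, where the right side is $h^\beta/L^2$. Otherwise $\beta\ge1/4$ and $h=h_T$, and then $\eta/\delta\le1/\ell_T\ll h_T^{\beta-1}$.

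For the fifth, note that $V$ decreases in $h$ and that $\ell\ge\ell_T/(2L)$. If $\beta\ge1/4$, then $h/\delta\le h_T/(L^5\varepsilon_T)$ and $V\le4Lh_T/\ell_T$, so that $(h/\delta)^2V\le4L^{-9}$. If $\beta<1/4$, then $h/\delta=L$ and $h\ge L^6\varepsilon_T$. At the bandwidth $L^6\varepsilon_T\le h_T$ the second term of $V$ dominates, so that $V\le4L^{-5}$.

*ii) Expectations.* Let $g_h=K_h*g$. By A.2, on $[1/2,3/2]$:

$$
|g_h-g|\lesssim h^\beta,\qquad |g_h'|\lesssim h^{\beta-1},\qquad |g_h''|\lesssim h^{\beta-2}.
$$

On $[0,1]^d$ the vector $X_t$ has density:

$$
p(x_1,\dots,x_d)=g\Big(\sum_i[x_i+k(x_i)]\Big)\prod_i[1+k'(x_i)] .
$$

Fix an admissible $(x,s)$ and $z\in Q$. Let $y_0=s-x-z_+\in[1/20,9/10]$ and $\Delta=k(x)+k(y_0)+\sum_ik(z_i)$. The argument of $g$ in $p(x,y,z)$ is:

$$
v(y)=s+\Delta+(y-y_0)+k(y)-k(y_0).
$$

The functions $K_h(y_0-y)$ and $K_h(s+\Delta-v(y))$ vanish for $|y-y_0|>2h$, and they differ by $\tilde O(\eta/h)$. We replace the first by the second and change variable, using $v'=1+k'$. The remaining Jacobian factors are $1+\tilde O(\eta)$. The same argument applies to $K_h'$, and we get:

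$$
\int K_h(y_0-y)p(x,y,z)dy=g_h(s+\Delta)+\tilde O(\eta),\qquad \int K_h'(y_0-y)p(x,y,z)dy=g_h'(s+\Delta)+\tilde O(\eta/h).
$$

We now expand in $\Delta=O(\delta)$, average over $x$ and $z$, and use (a.2). Note that $[2/5,3/5]\times W$ is admissible. For $s\in W$, and for any cell $I$ with $I\times\{s\}$ admissible:

$$
E\hat D(s)=g_h'(s)+\tilde O(h^{\beta-1}/L), \tag{a.3}
$$

$$
E\hat P_I(s)=g_h(s)+g_h'(s)\left[k(x_I)+\bar k(s-x_I)+k_Q\right]+\tilde O(\delta h^{\beta-1}/L). \tag{a.4}
$$

Here $k_Q$ is the average of $\sum_ik(z_i)$ over $Q$, which does not depend on $I$.

*iii) The use of roughness.* Let $e_E=h^{2-2\beta}\ell^{-1}\int_E(g_h')^2$. Clearly $e_E\lesssim1$. Let $t=h(\log T)^{A_1}$, where $A_1\beta>2\gamma$, and take $A\ge A_1$ so that $t\le\ell$.

By A.2 and A.3, on any interval of length $t$ in $W$ the oscillation of $g_h$ is at least half that of $g$. By the Cauchy–Schwarz inequality, the integral of $(g_h')^2$ on this interval is $\gtrsim h^{2\beta-1}$. A cell contains at least $\ell/(2t)$ disjoint intervals of this length. Hence $e_E\gtrsim1$.

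*iv) Variances.* Before taking medians, each statistic has the form $n^{-2}\sum_{t,t'}Y(X_t,X'_{t'})$, with two independent samples. By the Hoeffding decomposition, its variance is at most:

$$
n^{-1}E\left[E(Y|X)^2\right]+n^{-1}E\left[E(Y|X')^2\right]+n^{-2}EY^2 .
$$

By the inequalities of Chebyshev and Hoeffding, the median is within two standard deviations of the mean with probability at least $1-\exp(-\log^2T/8)$. The number of statistics is polynomial in $T$, so these events hold simultaneously with overwhelming probability.

Only observations with $R\le3/2$ contribute, and $p$ is bounded on that set. Moreover $Y=0$ unless $|R-R'|\le2h$.

For $\hat e_E$, each conditional expectation is $\tilde O(h^{-\beta}/\ell)$ by (a.3), and it vanishes outside an event of probability $O(\ell)$. Also $|Y|\le Ch^{-1-2\beta}/\ell$, and $Y$ vanishes outside an event of probability $O(\ell h)$. The variance is therefore $\tilde O(V)$. With (a.2), (a.3) and part iii), we obtain with overwhelming probability:

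$$
\hat e_E/e_E=1+\tilde O(1/L)\quad\text{for all cells }E\subset W. \tag{a.5}
$$

We condition on weights satisfying (a.5). For $A$ large, $\omega\lesssim h^{2-2\beta}$. For $\hat B$, let $X$ be the observation entering $\hat P_I-\hat P_{I'}$. Then:

- $E(Y|X)=\tilde O(h^{1-\beta}/\ell)$ by (a.3), and it vanishes outside an event of probability $O(\ell)$;
- $E(Y|X')=\tilde O(\delta h^{-\beta})=\tilde O(h^{1-\beta})$, since $E(\hat P_I-\hat P_{I'})=\tilde O(\delta h^{\beta-1})$ by (a.4);
- $Y=\tilde O(h^{-2\beta}/\ell)$, and it vanishes outside an event of probability $O(\ell h)$.

The variance is thus $\tilde O(h^2V)=\tilde O(\delta^2/L^2)$.

*v) Coverage.* Let $m(s)$ be the integrand of $B(k;x_I,x_{I'},J)$. By (a.3) and (a.4), one copy of $\hat B$ has mean $\int_J\omega(g_h')^2m+\tilde O(\delta/L)$.

The function $m$ is $O(\delta)$, and its oscillation on a cell is $\tilde O(\ell\eta)=\tilde O(\delta/L)$. By (a.5), the average of $\omega(g_h')^2$ on each cell is $1+\tilde O(1/L)$. Hence, with overwhelming probability, for all grid triples:

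$$
\hat B(I,I',J)=B(k;x_I,x_{I'},J)+\tilde O(\delta/L).
$$

For $A$ large the error is smaller than $\delta/\sqrt L$, so that $\phi\in\Phi_{j+1}$.

*vi) Diameter.* Let $\chi_1,\chi_2\in\Phi_{j+1}$ and $f=k_{\chi_1}-k_{\chi_2}$. Then $|B(f;\cdot)|\le2\delta/\sqrt L$ on grid triples.

Consider any other triple $(x,x',J)$. Take cells containing $x$ and $x'$, and remove a length between $\ell$ and $2\ell$ at each end of $J$. This gives a grid triple or an empty interval. It changes $B$ by at most $C\ell(\|f\|+\|f'\|)\lesssim\delta/L$. Lemma 5 now yields $\|f\|\le C\delta/\sqrt L$.

Finally, $\|f\|$ is the supremum of $|\chi_1^{-1}-\chi_2^{-1}|$ on $[u_0,1]$. By (1), $\|\chi_1-\chi_2\|\le C\delta/\sqrt L\le\delta/2$. ∎

## Appendix 3. The lower bound

### A.3.1 Proof of Lemma 7

Let $g_\theta=(-1)^d\chi_\theta^{(d)}$. Given $N$, choose $\kappa$ so small that:

$$
\sum_j\sup|\rho_j|\le\mu^de^{-2\mu}/4,\qquad \sum_j\sup|\Psi_j'|\le\mu e^{-2\mu}/4, \tag{a.6}
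$$

and that $\nu_\theta\in[0.9,1.1]$ for large $T$.

The last term of (5) contributes a nonnegative function to $g_\theta$. Since $\theta\le\ell^{d+\beta}$, this function is at most $C\ell^\beta$ and has Lipschitz constant at most $C\ell^{\beta-1}$. Thus $\chi_\theta$ is a generator, and $g_\theta$ is bounded above and away from zero on $[0,4]$. The bound $\sum_j\min\{t_j^\beta,t_j^{\beta-1}|I|\}\le C|I|^\beta$ gives A.2 with $\gamma=0$.

For A.3, consider one of the intervals of length $t_j$ that carry a single term of the shifted function $\rho_j$. On this interval $\rho_j$ oscillates by $\kappa t_j^\beta\operatorname{osc}w^{(d)}$. Whatever their signs and shifts, the other levels oscillate in total by at most:

$$
\kappa t_j^\beta\left[\frac{\sup|w^{(d+1)}|}{N^{1-\beta}-1}+\frac{2\sup|w^{(d)}|}{N^\beta-1}\right].
$$

For $N$ large, this is at most a quarter of the oscillation of $\rho_j$. The exponential term oscillates by at most $\mu^{d+1}t_j$, which is also at most a quarter of it when $j$ exceeds a fixed $j_0$. Every interval $I\subset[0.6,1.4]$ contains such an interval with $j>j_0$ and $t_j\ge|I|/C$. After rescaling by $\nu_\theta$, this gives A.3 with $\gamma=0$.

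The class with $\gamma=0$ is contained in the class with any $\gamma>0$. ∎

### A.3.2 A bound for Poisson mixtures

Let $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. The distance $H$ dominates total variation, and $H^2$ is jointly convex and subadditive over products. Let $\Pi_\Lambda$ be the law of the Poisson process with integrable intensity $\Lambda$. We use the standard formulas:

$$
H^2(\Pi_\Lambda,\Pi_{\Lambda'})\le\int\left(\sqrt\Lambda-\sqrt{\Lambda'}\right)^2,\qquad E_\Lambda\prod_iv(Z_i)=\exp\int(v-1)\Lambda, \tag{a.7}
$$

where the $Z_i$ are the points of the process. Write $\|f\|_\Lambda^2=\int f^2/\Lambda$.

The next lemma is a Poisson analogue of the mixture bound of Robins et al. (2009). It places no restriction on the expected number of points in each set.

**Lemma A.1:** *Let $\Lambda>0$, and let $E_m$ be finitely many disjoint sets. Let $f_m,\tilde f_m$ vanish outside $E_m$, with $|f_m|,|\tilde f_m|\le\Lambda/2$ and $\|f_m\|_\Lambda^2,\|\tilde f_m\|_\Lambda^2\le\alpha$. For independent uniform signs $\xi_m$:*

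$$
H^2\left(E_\xi\Pi_{\Lambda+\sum\xi_mf_m},\ E_\xi\Pi_{\Lambda+\sum\xi_m\tilde f_m}\right)\le C(1\wedge\alpha)\sum_m\|f_m-\tilde f_m\|_\Lambda^2 ,
$$

*where $C$ is an absolute constant. For fixed signs, the bound holds without the factor $1\wedge\alpha$.*

**Proof.** The case of fixed signs follows from (a.7). By convexity it implies the case $\alpha\ge1$. Let $\alpha<1$. Both mixtures are products over the sets $E_m$ and the complement of their union, so it is enough to consider one pair $f,\tilde f$.

The density of $\Pi_{\Lambda+a}$ with respect to $\Pi_\Lambda$ is $L_a=e^{-\int a}\prod_i(1+a/\Lambda)(Z_i)$. Put $\bar L_a=(L_a+L_{-a})/2$ and $v=(1-f^2/\Lambda^2)^{-1/2}$. Then $1\le v\le1+f^2/\Lambda^2$, and $\bar L_f\ge(L_fL_{-f})^{1/2}=1/\prod_iv(Z_i)$. Thus:

$$
H^2\le E_\Lambda\frac{(\bar L_f-\bar L_{\tilde f})^2}{\bar L_f}\le E_\Lambda\Big[(\bar L_f-\bar L_{\tilde f})^2\prod_iv(Z_i)\Big].
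$$

Let $\mathcal H$ be the Hilbert space with inner product $\langle a,a'\rangle=\int aa'v/\Lambda$. Its norm lies between $\|\cdot\|_\Lambda$ and $2\|\cdot\|_\Lambda$. The linear form $\tau(a)=\int a(v-1)$ has norm at most $(\int f^4/\Lambda^3)^{1/2}\le1$. Define:

$$
\Theta(a)=e^{\tau(a)}\left(a^{\otimes n}/\sqrt{n!}\right)_{n\ge0}\in\bigoplus_{n\ge0}\mathcal H^{\otimes n}.
$$

By (a.7), for $a,a'\in\{\pm f,\pm\tilde f\}$:

$$
E_\Lambda\Big[L_aL_{a'}\prod_iv(Z_i)\Big]=e^{\int(v-1)\Lambda}\,e^{\tau(a)+\tau(a')+\langle a,a'\rangle}=e^{\int(v-1)\Lambda}\langle\Theta(a),\Theta(a')\rangle .
$$

Let $\bar\Theta(a)=[\Theta(a)+\Theta(-a)]/2$. Since $\int(v-1)\Lambda\le1$, we get $H^2\le e\,|\bar\Theta(f)-\bar\Theta(\tilde f)|^2$, where $|\cdot|$ is the Hilbert norm.

Termwise differentiation bounds the second derivative of $\Theta$ by an absolute constant on the ball of radius $2$. The map $\bar\Theta$ is even, so its derivative vanishes at $0$. This derivative is therefore at most $C\sqrt\alpha$ on the segment from $f$ to $\tilde f$, and the result follows. ∎

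### A.3.3 Proof of Lemma 8

Let $p_\theta$ be the copula density of $\chi_\theta$. For a function $p$ depending on the signs, write $\mathcal M(p)=E_\xi\Pi_{2Tp}$.

Under $\mathcal M(p_\theta)$ the number of points is Poisson with mean $2T$, independently of the signs. It is at least $T$ with probability tending to one. On this event, $T$ points selected at random have law $\mathbb P_\theta$. It is thus enough to show that $H(\mathcal M(p_0),\mathcal M(p_{\theta_T}))\le C\sqrt c+o(1)$. We compare each mixture with a third one, which does not depend on $\theta$.

*i) The smooth terms.* Let $g_c(s)=\mu^de^{-\mu s}+\sum_{t_j>\ell}\rho_j(s)$. By (5):

$$
p_\theta=\mathcal J_\theta\Big[g_c(S_\theta-(d-1)\theta)+\sum_{t_j\le\ell}\rho_j(S_\theta)+\varrho\Big],\qquad \mathcal J_\theta(u)=\prod_i\left|\chi_\theta'[\chi_\theta^{-1}(u_i)]\right|^{-1}.
$$

The term $\varrho$ comes from the last term of (5). It is at most $C\theta_T\ell^{-d}$, and it is supported on a set of volume at most $C\ell^d$.

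Let $\bar{\mathcal J}$ be the Jacobian associated with $\bar\phi$. Since $|\bar\phi'(x)|\asymp e^{-\mu x}$, we have $\bar{\mathcal J}\asymp e^{\mu\bar S}$. With (a.6), this shows that $p_\theta$ and all the functions $p^{(i)}$ introduced below lie between two positive constants. By (6) and (7):

$$
|\mathcal J_\theta/\bar{\mathcal J}-1|\le C(\theta_T/\ell+h^{1+\beta}),\qquad \bar{\mathcal J}\,\left|g_c(S_\theta-(d-1)\theta)-g_c(\bar S)\right|\le C\theta_T/\ell ,
$$

where we have used $|g_c'(s)|\le Ce^{-\mu s}/\ell$. Moreover $\theta_T/\ell\le\theta_T\ell^{-d/2}\le cT^{-1/2}$ and $h^{1+\beta}=o(T^{-1/2})$. Hence $p_\theta$ is within $L^2$ distance $(Cc+o(1))T^{-1/2}$ of:

$$
\bar{\mathcal J}\Big[g_c(\bar S)+\sum_{t_j\le\ell}\rho_j(S_\theta)\Big].
$$

*ii) Making the dependence on the signs triangular.* Define $S_{\theta,j}$ in the same way as $S_\theta$, after deleting from (5) all terms $\Psi_i$ with $t_i\le t_j\wedge h$. Then $S_{\theta,j}$ depends only on the random signs of levels $i<j$. It satisfies (7), by the same proof, and $|S_{\theta,j}-S_\theta|\le C(t_j\wedge h)^{2+\beta}$. Therefore:

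$$
\sum_j|\rho_j(S_\theta)-\rho_j(S_{\theta,j})|\le C\sum_jt_j^{\beta-1}(t_j\wedge h)^{2+\beta}\le Ch^{2\beta+1}=C/T .
$$

For $0\le i\le\infty$, define:

$$
p^{(i)}=\bar{\mathcal J}\Big[g_c(\bar S)+\sum_{t_j\le\ell,\ j\le i}\rho_j(S_{\theta,j})+\sum_{t_j\le\ell,\ j>i}\rho_j(\bar S)\Big].
$$

By (a.7) and convexity:

$$
H\left(\mathcal M(p_\theta),\mathcal M(p^{(\infty)})\right)\le Cc+o(1). \tag{a.8}
$$

The function $p^{(0)}$ does not depend on $\theta$. For fixed $T$, $p^{(i)}\to p^{(\infty)}$ uniformly in $u$ and in the signs. It remains to bound $\sum_iH_i$, where $H_i=H(\mathcal M(p^{(i)}),\mathcal M(p^{(i-1)}))$.

*iii) Moving one level.* We have $H_i=0$ when $t_i>\ell$. Fix $i$ with $t=t_i\le\ell$, and condition on the signs of all other levels. By part ii), the two intensities have the form:

$$
2Tp^{(i)}=\Lambda+\sum_m\xi_{im}f_m,\qquad 2Tp^{(i-1)}=\Lambda+\sum_m\xi_{im}\tilde f_m ,
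$$

where $\Lambda$, $f_m$ and $\tilde f_m$ do not depend on the signs of level $i$. Explicitly:

$$
f_m=2T\bar{\mathcal J}\,\kappa t^\beta(-1)^dw^{(d)}\left(\frac{S_{\theta,i}-1/2}t-m\right),
$$

and $\tilde f_m$ is the same function with $\bar S$ in place of $S_{\theta,i}$.

By (a.6), $\Lambda\asymp T$ and $|f_m|,|\tilde f_m|\le\Lambda/2$. The derivatives of $S_{\theta,i}$ and $\bar S$ with respect to $u_1$ are bounded away from zero, so each support has volume at most $Ct$. We can thus take $\alpha=CTt^{2\beta+1}$.

Let $\mathcal G=\{|S_{\theta,i}-\bar S|\le t/5\}$. We apply Lemma A.1 to each of the three replacements:

$$
f_m\ \longrightarrow\ f_m\mathbb 1_{\mathcal G}\ \longrightarrow\ \tilde f_m\mathbb 1_{\mathcal G}\ \longrightarrow\ \tilde f_m .
$$

For the first, take $E_m=\{(S_{\theta,i}-1/2)/t\in[m,m+1)\}$. For the other two, take the same sets with $\bar S$ in place of $S_{\theta,i}$. This choice is valid for the second replacement because $w$ is supported in $[1/4,3/4]$. In each replacement, the sum of the squared norms of the differences is at most:

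$$
CTt^{2\beta}\int\Big(1\wedge\frac{|S_{\theta,i}-\bar S|}t\Big)^2du .
$$

When $t>h$ the signs are fixed. Then $Tt^{2\beta+1}>1$, so the factor $1\wedge\alpha$ is not needed. We now use (7), the bound $|\mathcal N|\le C\ell$ and convexity. In all cases we get:

$$
H_i\le C\min\left\{T^{1/2}t_i^\beta,\ Tt_i^{2\beta+1/2}\right\}\left[\sqrt\ell\Big(1\wedge\frac{\theta_T}{t_i}\Big)+\Big(1\wedge\frac\sigma{t_i}\Big)\right]. \tag{a.9}
$$

*iv) Summation.* For $T^{-5}\le x\le1$ we have:

$$
\sum_i\min\left\{T^{1/2}t_i^\beta,\ Tt_i^{2\beta+1/2}\right\}\Big(1\wedge\frac x{t_i}\Big)\le CF(x),\qquad
F(x)=\begin{cases}xh^{-3/2},&\beta>1/4,\\ Tx\log T,&\beta=1/4,\\ Tx^{2\beta+1/2},&\beta<1/4.\end{cases}
$$

For $\beta>1/4$, this follows by bounding the last factor by $x/t_i$ and splitting the geometric sums at $t_i=h$. For $\beta\le1/4$, it follows by keeping the second term of the minimum and splitting at $t_i=x$. Since $\sigma=\theta_T\ell+h^{2+\beta}$, inequality (a.9) gives:

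$$
\sum_iH_i\le C\left[\sqrt\ell\,F(\theta_T)+F(\theta_T\ell)+F(h^{2+\beta})\right].
$$

By the equations of Lemma 1, $\sqrt\ell F(\theta_T)$ equals $c$ if $\beta\ge1/4$ and $c^{2\beta+1/2}$ if $\beta<1/4$. It is thus at most $\sqrt c$.

The function $F$ is homogeneous of degree at least $1/2$, so that $F(\theta_T\ell)\le\sqrt\ell F(\theta_T)$.

Finally, $F(h^{2+\beta})$ is at most $h^{1/2+\beta}\log T$ if $\beta\ge1/4$, and it equals $h^{2\beta^2+5\beta/2}$ if $\beta<1/4$. It tends to zero in both cases.

Hence $\sum_iH_i\le C\sqrt c+o(1)$. With (a.8), both $\mathcal M(p_0)$ and $\mathcal M(p_{\theta_T})$ are within Hellinger distance $C\sqrt c+o(1)$ of $\mathcal M(p^{(0)})$. ∎
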